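\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{sectsty}
\allsectionsfont{\normalfont\sffamily\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator{\fluid}{FLUID}

\title{\sffamily\bfseries A Short Proof of Robust Budget Pacing with a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

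\begin{abstract}
An advertiser who must spread a budget over $T$ auctions can compute the best spending plan for one historical trace and then follow that plan with a controller. Balseiro, Kumar, Mirrokni, Sivan and Wang proved that, with Dual Follow-The-Regularized-Leader as the controller, the regret is $O(\sqrt{T\log T})$ plus a multiple of the total Wasserstein distance between the historical and current distributions. Their proof combines uniform convergence, a coupling of dual iterates and a leave-one-out argument. We prove the same theorem, with smaller constants, using none of these. The price learned from the trace is either zero or the reward-to-cost ratio of a single sample. Once that sample is revealed, what remains is a martingale estimate, and a union bound over the $T+1$ candidates finishes the proof.
\end{abstract}

\section{Introduction}

Internet advertisers spend a fixed budget over a long stream of auctions, and the quality of the opportunities changes from hour to hour. Pacing systems cope with this in two stages. They use past data to decide how much to spend in each period, and they adjust bids online so that actual spending follows this plan. \citet{balseiro2023robust} showed that one past observation per period is enough for the first stage, even if the market has drifted in the meantime. This paper gives a short proof of their theorem.

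\textbf{The model.} Requests for a single resource arrive independently from unknown distributions $\PP_1,\dots,\PP_T$. Beforehand, the decision maker sees a \emph{trace}, which holds one sample from each of $T$ possibly different distributions $\tilde\PP_1,\dots,\tilde\PP_T$. She computes the optimal dual price $\tilde\mu$ of the trace and takes the consumption of the $t$-th sample at that price as her target for period $t$. She then tracks these targets with Dual Follow-The-Regularized-Leader (FTRL), which posts a price $\mu_t$ in each period.

\textbf{The result.} The main theorem of \citet[Theorem~4]{balseiro2023robust} states that this policy has regret at most
\begin{equation}\label{eq:original}
C_1\sqrt{T\log T}+C_2\sum_{t=1}^T\W(\PP_t,\tilde\PP_t),
\qquad
C_1=\frac{12\bar b^2\sqrt{d_R}}{\sigma}+\sqrt{d_R}+12\kappa\bar b,\quad C_2=2(1+\kappa),
\end{equation}
against the fluid benchmark; the parameters are defined in Sections~\ref{sec:model} and~\ref{sec:ftrl}. Theorem~\ref{thm:main} proves this for the same algorithm, step size and benchmark, under the same assumptions, and with smaller constants.

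\textbf{Key insight.} The obstacle is that every target depends on the entire trace through $\tilde\mu$. The price $\mu_t$ is therefore correlated with the $t$-th sample, and the usual martingale argument fails. The original proof controls this correlation by measuring how far the whole trajectory moves when a sample is deleted. We instead observe that $\tilde\mu$ is zero or the reward-to-cost ratio of some sample $j$. For a \emph{fixed} index $j$, the run that builds its targets from the $j$-th ratio looks ahead at no sample except the $j$-th. The martingale argument then works in every period but one, and taking the worst $j$ costs a factor of order $\sqrt{\log T}$. This is the sample compression idea of \citet{littlestone1986relating}, applied to the trajectory of an online algorithm. Union bounds over dual prices also appear in \citet{devanur2009adwords} and \citet{agrawal2014dynamic}.

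\textbf{Technical contributions.} Two elementary parts of the original proof are retained and reproved here: approximate complementary slackness on the trace (Lemma~\ref{lem:dual}) and the primal-dual accounting for FTRL (Lemma~\ref{lem:ftrl}). The rest of that proof consists of a Rademacher complexity bound (their Theorem~1), an auxiliary benchmark sequence (their Lemma~2), and the monotonicity, sensitivity, coupling and leave-one-out arguments (their Lemmas~3--7). We replace all of this by three one-line inequalities and one maximal inequality (Lemma~\ref{lem:max}). The only outside result needed, beyond elementary convexity and probability, is Hoeffding's lemma. Since no two trajectories are ever compared, the proof applies to any no-regret controller, and it also gives a high-probability bound (Corollary~\ref{cor:general}). Appendix~\ref{app:related} discusses related work.

\section{Model}\label{sec:model}

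\textbf{Notation.} We write $[T]=\{1,\dots,T\}$ and $a^+=\max\{a,0\}$. Logarithms are natural, and sums over $t$ range over $[T]$ unless indicated otherwise.

\textbf{Online allocation with a single resource.} We use the model of \citet{balseiro2023robust}, who explain how it captures budgeted bidding in second-price auctions. The action set $\X\subseteq\R_+$ is compact, contains $0$, and has largest element $\bar x$. A request $\gamma=(f,b)$ consists of a linear reward $f:\X\to\R_+$ and a linear consumption $b:\X\to\R_+$, with
\[
b(x)\le\bar b\quad\text{and}\quad f(x)\le\kappa\, b(x)\qquad\text{for all }x\in\X .
\]
We take $\bar x,\bar b,\kappa>0$, since otherwise all rewards vanish. The distance between two requests is $\sup_x|f(x)-\tilde f(x)|+\sup_x|b(x)-\tilde b(x)|$. The Wasserstein distance $\W$ between two request distributions is the infimum of the expected distance over all couplings.

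The decision maker starts with a budget $B>0$ and a trace $\tilde\gamma_t=(\tilde f_t,\tilde b_t)\sim\tilde\PP_t$, $t\in[T]$. In period $t$ she sees $\gamma_t=(f_t,b_t)\sim\PP_t$ and picks $x_t\in\X$, always keeping $\sum_t b_t(x_t)\le B$. The $2T$ draws are independent, and their distributions are unknown to her.

\textbf{Benchmark.} The fluid benchmark optimizes over maps $x_t(\cdot)$ from requests to actions and imposes the budget only in expectation:
\[
\fluid=\sup\Big\{\sum_t\E[f_t(x_t(\gamma_t))]\ :\ \sum_t\E[b_t(x_t(\gamma_t))]\le B\Big\}.
\]
A policy $A$ earns $R(A)=\sum_t f_t(x_t)$. Its regret is $\regret(A)=\fluid-\E[R(A)]$, where the expectation covers both the trace and the requests.

\section{Warmup: One Sample Determines the Dual}\label{sec:dual}

We first record how a request responds to a price on the resource.

\begin{definition}
For a request $(f,b)$ and a price $\mu\ge0$, the \emph{profit} is $\pi(\mu)=\max_{x\in\X}\{f(x)-\mu b(x)\}$. Among the maximizers take one with the largest reward and, subject to that, the smallest consumption. Call its consumption $b^*(\mu)$.
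\end{definition}

Let $\rho=f(\bar x)/b(\bar x)\in[0,\kappa]$ be the \emph{ratio} of the request, with $0/0=0$. By linearity,
\begin{equation}\label{eq:explicit}
\pi(\mu)=b(\bar x)\,(\rho-\mu)^+\in[0,\kappa\bar b],
\qquad
b^*(\mu)=b(\bar x)\,\mathbf 1\{\rho\ge\mu\text{ and }\rho>0\}.
\end{equation}
Write $\pi_t$ and $\tilde\pi_t$ for the profit functions of $\gamma_t$ and $\tilde\gamma_t$. Their means $\Pi_t(\mu)=\E[\pi_t(\mu)]$ and $\tilde\Pi_t(\mu)=\E[\tilde\pi_t(\mu)]$ are deterministic functions of $\mu$. For all $p,\mu\in[0,\kappa]$ we have
\begin{align}
\fluid&\le pB+\sum_t\Pi_t(p),\label{eq:weak}\\
(p-\mu)\,\tilde b_t^*(p)&\le\tilde\pi_t(\mu)-\tilde\pi_t(p),\label{eq:subgrad}\\
|\Pi_t(\mu)-\tilde\Pi_t(\mu)|&\le w_t:=\max\{1,\kappa\}\,\W(\PP_t,\tilde\PP_t).\label{eq:wass}
\end{align}
Inequality~\eqref{eq:weak} is weak duality: apply $f_t(x)\le\pi_t(p)+p\,b_t(x)$ to a feasible fluid solution, take expectations and sum. Inequality~\eqref{eq:subgrad} holds because the action chosen at price $p$ has profit $\tilde\pi_t(p)+(p-\mu)\tilde b_t^*(p)$ at price $\mu$. Inequality~\eqref{eq:wass} holds because $\pi(\mu)$ is a $\max\{1,\kappa\}$-Lipschitz function of the request.

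The empirical dual price and the target sequence are
\begin{equation}\label{eq:targets}
\tilde\mu=\text{the smallest minimizer of }\ q(\mu):=\mu B+\sum_t\tilde\pi_t(\mu)\ \text{ over }\mu\ge0,
\qquad
\lambda_t=\tilde b_t^*(\tilde\mu).
\end{equation}
\citet{balseiro2023robust} impose the following condition on both the trace and the requests. We need it only for the trace.

\begin{assumption}[General Position]\label{as:gp}
Almost surely, for every $\mu\ge0$, the function $\tilde f_t-\mu\tilde b_t$ has more than one maximizer for at most one $t\in[T]$.
\end{assumption}

Let $\rho_j$ be the ratio of the sample $\tilde\gamma_j$ for $j\in[T]$, and set $\rho_0=0$. All breakpoints of the piecewise linear function $q$ are among these numbers. Reading off its slopes gives the next lemma, which is proved in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{as:gp}, almost surely,
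\[
\text{\rm(i)}\ \ \tilde\mu\in\{\rho_0,\rho_1,\dots,\rho_T\},\qquad
\text{\rm(ii)}\ \ \sum_t\lambda_t\le B+\bar b,\qquad
\text{\rm(iii)}\ \ \tilde\mu B\le\tilde\mu\sum_t\lambda_t .
\]
\end{lemma}

\section{Dual FTRL with Targets from the Trace}\label{sec:ftrl}

We now bound the loss of the policy on every realization by a sum of sampling errors, and then bound the expectation of that sum. Assumption~\ref{as:gp} is in force throughout. Proofs omitted from this section are in Appendix~\ref{app:ftrl}.

\subsection{The Controller}

Algorithm~\ref{alg:ftrl} is the controller of \citet{balseiro2023robust}. Its regularizer $h$ is differentiable and $\sigma$-strongly convex. Ties in the choice of $x_t'$ may be broken by any fixed measurable rule that depends on the requests and targets of periods $1,\dots,t$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input:} budget $B_1=B$, targets $\{\lambda_t\}_t$, regularizer $h$, step size $\eta>0$.\;
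\For{$t=1,\dots,T$}{
Post the price $\mu_t=\argmin_{\mu\in[0,\kappa]}\big\{h(\mu)+\eta\mu\sum_{r<t}g_r\big\}$.\;
Observe $\gamma_t$ and propose $x_t'\in\argmax_{x\in\X}\{f_t(x)-\mu_tb_t(x)\}$.\;
Play $x_t=x_t'$ if $b_t(x_t')\le B_t$, and $x_t=0$ otherwise.\;
Set $B_{t+1}=B_t-b_t(x_t)$ and $g_t=\lambda_t-b_t(x_t')$.\;
}
\caption{Dual FTRL}\label{alg:ftrl}
\end{algorithm}

Define
\[
d_R=\max\{h(0),h(\kappa)\}-h(\mu_1),
\qquad
\Gamma=\frac{d_R}{\eta}+\frac{\eta T\bar b^2}{2\sigma}.
\]
The quantity $\Gamma$ is the usual regret bound of FTRL for linear losses. The following guarantee is deterministic, so it does not matter how the targets were obtained.

\begin{lemma}\label{lem:ftrl}
For any requests and any targets $\lambda_t\in[0,\bar b]$ with $\sum_t\lambda_t\le B+\bar b$, Algorithm~\ref{alg:ftrl} earns
\[
R(A)\ge\sum_t\big[\pi_t(\mu_t)+\mu_t\lambda_t\big]-\Gamma-2\kappa\bar b .
\]
\end{lemma}

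\subsection{Reducing Regret to Sampling Error}

For $p\in[0,\kappa]$, let $\mu_t(p)$ be the price that Algorithm~\ref{alg:ftrl} posts in period $t$ when it is run on the requests $\{\gamma_r\}_r$ with targets $\{\tilde b_r^*(p)\}_r$. By construction,
\begin{equation}\label{eq:causal}
\mu_t(p)\text{ is a function of $p$ and }\{(\gamma_r,\tilde\gamma_r)\}_{r<t}\text{ alone.}
\end{equation}
The actual run, with the targets~\eqref{eq:targets}, has $\mu_t=\mu_t(\tilde\mu)$. Define the \emph{sampling error}
\[
Z_t(p)=\big[\Pi_t(p)-\tilde\pi_t(p)\big]+\big[\tilde\pi_t(\mu_t(p))-\pi_t(\mu_t(p))\big].
\]
Since \eqref{eq:weak} holds for every $p$, it holds at the realized value of $\tilde\mu$. Together with Lemma~\ref{lem:dual}(iii), it gives $\fluid\le\sum_t[\Pi_t(\tilde\mu)+\tilde\mu\lambda_t]$. Subtract the bound of Lemma~\ref{lem:ftrl}, which applies by Lemma~\ref{lem:dual}(ii). Almost surely,
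\begin{align}
\fluid-R(A)-\Gamma-2\kappa\bar b
&\le\sum_t\big[\Pi_t(\tilde\mu)-\pi_t(\mu_t)+(\tilde\mu-\mu_t)\lambda_t\big]\nonumber\\
&\le\sum_tZ_t(\tilde\mu)\ \le\ \max_{0\le j\le T}\sum_tZ_t(\rho_j).\label{eq:pathwise}
\end{align}
The second step is \eqref{eq:subgrad} with $p=\tilde\mu$ and $\mu=\mu_t$. The third is Lemma~\ref{lem:dual}(i).

\subsection{Bounding the Sampling Error}

The right side of \eqref{eq:pathwise} no longer involves $\tilde\mu$. Most of the $T+1$ runs that it refers to may follow very poor plans. This is harmless, because the next lemma uses nothing about them except \eqref{eq:causal} and $\mu_t(p)\in[0,\kappa]$.

\begin{lemma}\label{lem:max}
$\displaystyle\E\Big[\max_{0\le j\le T}\sum_tZ_t(\rho_j)\Big]\le2\kappa\bar b\Big(1+\sqrt{2T\log(T+1)}\Big)+2\sum_tw_t$.
\end{lemma}

\begin{proof}
Put $K=2\kappa\bar b$. Profits lie in $[0,\kappa\bar b]$, so $|Z_t(p)|\le K$.

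Fix $j\in\{0,\dots,T\}$ and reveal $\rho_j$ first: for $0\le t\le T$, let $\F_t$ be the $\sigma$-field generated by $\rho_j$ and $\{(\gamma_r,\tilde\gamma_r)\}_{r\le t}$. By \eqref{eq:causal}, the prices $\rho_j$ and $\mu_t(\rho_j)$ are $\F_{t-1}$-measurable, and $Z_t(\rho_j)$ is $\F_t$-measurable. If $t\ne j$, then $(\gamma_t,\tilde\gamma_t)$ is independent of $\F_{t-1}$, so by \eqref{eq:wass},
\[
\E[Z_t(\rho_j)\mid\F_{t-1}]=(\Pi_t-\tilde\Pi_t)(\rho_j)+(\tilde\Pi_t-\Pi_t)(\mu_t(\rho_j))\le2w_t .
\]
Hoeffding's lemma \citep{hoeffding1963} states that $\E[e^{sZ}]\le e^{s\E[Z]+s^2K^2/2}$ whenever $|Z|\le K$. Apply it conditionally on $\F_{t-1}$ for each $t\neq j$, from the last period to the first. This gives
\begin{equation}\label{eq:mgf}
\E\big[e^{sS_j}\big]\le e^{Ts^2K^2/2}\quad\text{for all }s>0,
\qquad\text{where }S_j:=\sum_{t\ne j}\big(Z_t(\rho_j)-2w_t\big).
\end{equation}
This holds for each $j$, so Jensen's inequality yields
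\[
\E\big[\max_jS_j\big]\le\frac1s\log\sum_{j=0}^T\E\big[e^{sS_j}\big]\le\frac{\log(T+1)}{s}+\frac{TsK^2}{2}.
\]
The best $s$ makes the right side $K\sqrt{2T\log(T+1)}$. Finally, the omitted term $t=j$, if there is one, is at most $K$. Hence $\sum_tZ_t(\rho_j)\le S_j+K+2\sum_tw_t$ for every $j$.
\end{proof}

\subsection{Putting the Pieces Together}

Taking expectations in \eqref{eq:pathwise} and applying Lemma~\ref{lem:max} proves that, for every $T\ge1$ and $\eta>0$,
\begin{equation}\label{eq:final}
\regret(A)\le\Gamma+4\kappa\bar b+2\kappa\bar b\sqrt{2T\log(T+1)}+2\max\{1,\kappa\}\sum_t\W(\PP_t,\tilde\PP_t).
\end{equation}
It only remains to substitute the step size.

\begin{theorem}\label{thm:main}
Let $T\ge2$ and suppose that Assumption~\ref{as:gp} holds. Let $A$ be Algorithm~\ref{alg:ftrl} with the targets~\eqref{eq:targets} and $\eta=\sqrt{d_R/T}$. Then
\[
\regret(A)\le C_1'\sqrt{T\log T}+C_2'\sum_{t=1}^T\W(\PP_t,\tilde\PP_t),
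\]
where $C_1'=\dfrac{\bar b^2\sqrt{d_R}}{2\sigma}+\sqrt{d_R}+8\kappa\bar b$ and $C_2'=2\max\{1,\kappa\}$.
\end{theorem}

Since $C_1'\le C_1$ and $C_2'\le C_2$, this implies \eqref{eq:original}.\footnote{The condition $T\ge2$ is implicit in \eqref{eq:original}, whose first term vanishes at $T=1$. For $T=1$, take $\X=[0,1]$, $B=1/2$, $h(\mu)=\mu^2/2$, and let both the sample and the request be $f(x)=b(x)=x$. The regret is then $1/2$. The bound \eqref{eq:final} covers this case too.} The proof used little about FTRL, and so it gives more.

\begin{corollary}\label{cor:general}
Replace the price update in Algorithm~\ref{alg:ftrl} by any measurable rule that computes $\mu_t\in[0,\kappa]$ from $g_1,\dots,g_{t-1}$. Let $\Gamma$ be any number such that this rule guarantees $\sum_tg_t(\mu_t-\mu)\le\Gamma$ for $\mu\in\{0,\kappa\}$ and all $g\in[-\bar b,\bar b]^T$. Then \eqref{eq:final} holds. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$ the realized loss $\fluid-R(A)$ is at most the right side of \eqref{eq:final} with $\log(T+1)$ replaced by $\log((T+1)/\delta)$.
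\end{corollary}

\appendix

\section{Related Work}\label{app:related}

\citet{balseiro2019learning} and \citet{balseiro2023best} analyze dual descent with the constant target $B/T$. \citet{jiang2025} derive time-varying targets from prior distributions and measure the error of the prior in Wasserstein distance. \citet{stradi2025} allow general regret minimizers when a spending plan is given. The closest work is \citet{balseiro2023robust}, to whom the model, the algorithm and the theorem are due. Parts (ii) and (iii) of our Lemma~\ref{lem:dual} are a form of their Lemma~1. Part (i) is visible in their procedure for computing the targets, although their regret analysis does not use it. Our Lemma~\ref{lem:ftrl} is the deterministic core of their Theorem~3. They also note that the correlation between prices and targets disappears if $\tilde\mu$ comes from a second, independent trace. Lemma~\ref{lem:max} recovers that independence from one trace, in all periods but one.

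The union bound has precedents in two areas. \citet{littlestone1986relating} show that a hypothesis determined by a few samples generalizes, by fixing the indices of those samples and using the independence of the others. \citet{devanur2009adwords} and \citet{agrawal2014dynamic} take union bounds over dual prices in the random-order model. There, and in Theorem~1 of \citet{balseiro2023robust}, a candidate price indexes a static decision rule. Here it indexes an entire adaptive run of the controller.

Later work on the single-sample model concerns other algorithms. \citet{ghuge2025} obtain $(1-\epsilon)$-approximations for several resources with large budgets by exponential pricing. \citet{faw2026} improve the budget requirement by simulating a random-order algorithm on the samples; they too compare samples with fresh requests through martingales. \citet{xu2026} obtain polylogarithmic regret under smoothness and non-degeneracy conditions, and \citet{feng2026} consider samples that may reveal only the type of a request. \citet{yang2026} prove a Wasserstein-robust guarantee for re-solving in a fair allocation problem. We know of no earlier proof of \eqref{eq:original} other than the original one.

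\section{Missing Proofs from Section~\ref{sec:dual}}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Write $c_t=\tilde b_t(\bar x)$. By \eqref{eq:explicit}, $q(\mu)=\mu B+\sum_tc_t(\rho_t-\mu)^+$. This function is convex and piecewise linear, and its last slope is $B>0$. Its smallest minimizer on $\R_+$ is therefore $0$ or a breakpoint, which proves (i).

The right derivative of $q$ at $\tilde\mu$ is nonnegative, so $\sum_{t:\rho_t>\tilde\mu}c_t\le B$. If $\rho_t=\tilde\mu$, then every action maximizes $\tilde f_t-\tilde\mu\tilde b_t$, so Assumption~\ref{as:gp} allows at most one such $t$. Hence $\sum_t\lambda_t\le\sum_{t:\rho_t\ge\tilde\mu}c_t\le B+\bar b$, which is (ii).

Part (iii) is trivial if $\tilde\mu=0$. Otherwise the left derivative of $q$ at $\tilde\mu$ is nonpositive, so $B\le\sum_{t:\rho_t\ge\tilde\mu}c_t=\sum_t\lambda_t$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:ftrl}}\label{app:ftrl}

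\subsection{Proof of Lemma~\ref{lem:ftrl}}

\begin{proof}
We first derive the textbook FTRL bound \citep[see, e.g.,][]{shalev2012online}. Let $F_t(\mu)=h(\mu)+\eta\mu\sum_{r<t}g_r$ for $t\le T+1$, and let $\mu_t$ be its minimizer on $[0,\kappa]$. Strong convexity and $|g_t|\le\bar b$ give
\[
F_{t+1}(\mu_{t+1})-F_t(\mu_t)\ge\frac\sigma2(\mu_{t+1}-\mu_t)^2+\eta g_t\mu_{t+1}\ge\eta g_t\mu_t-\frac{\eta^2\bar b^2}{2\sigma}.
\]
Sum over $t\in[T]$ and use $F_{T+1}(\mu_{T+1})\le F_{T+1}(\mu)$. This yields $\sum_tg_t(\mu_t-\mu)\le\Gamma$ for $\mu\in\{0,\kappa\}$, that is,
\begin{equation}\label{eq:noregret}
\sum_t\mu_tg_t+\kappa\Big(-\sum_tg_t\Big)^+\le\Gamma .
\end{equation}

Next, let $L=\sum_t[b_t(x_t')-b_t(x_t)]$ be the consumption of the proposals that were blocked for lack of budget. If any proposal was blocked, then $\sum_tb_t(x_t)>B-\bar b\ge\sum_t\lambda_t-2\bar b$, and so $L\le-\sum_tg_t+2\bar b$. Otherwise $L=0$. In both cases $L\le(-\sum_tg_t)^++2\bar b$.

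The blocked proposals carry reward at most $\kappa L$, and $f_t(x_t')=\pi_t(\mu_t)+\mu_t(\lambda_t-g_t)$. Therefore
\[
R(A)\ge\sum_tf_t(x_t')-\kappa L
\ge\sum_t\big[\pi_t(\mu_t)+\mu_t\lambda_t\big]-\sum_t\mu_tg_t-\kappa\Big(-\sum_tg_t\Big)^+-2\kappa\bar b ,
\]
and \eqref{eq:noregret} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
With $\eta=\sqrt{d_R/T}$ we have $\Gamma=\big(1+\bar b^2/(2\sigma)\big)\sqrt{d_RT}$. For $T\ge3$, substitute this in \eqref{eq:final} and use $1\le\sqrt T\le\sqrt{T\log T}$ and $\log(T+1)\le2\log T$. For $T=2$, simply note that $\regret(A)\le\fluid\le2\kappa\bar b\le C_1'\sqrt{2\log2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}

\begin{proof}
The price update entered the proof of \eqref{eq:final} only through $\mu_t\in[0,\kappa]$, \eqref{eq:causal} and \eqref{eq:noregret}. All three hold by hypothesis. For the second claim, \eqref{eq:mgf}, Markov's inequality and a union bound give $\Pr(\max_jS_j>u)\le(T+1)e^{-u^2/(2TK^2)}$ for $u>0$. Take $u=K\sqrt{2T\log((T+1)/\delta)}$ and insert $\sum_tZ_t(\rho_j)\le S_j+K+2\sum_tw_t$ into \eqref{eq:pathwise}.
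\end{proof}

\end{document}
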